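# NONPARAMETRIC ESTIMATION OF NESTED PRODUCTION TECHNOLOGIES WITH ENDOGENOUS INPUTS AND UNLINKED PRICES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A method is proposed for estimating production technologies from one cross-section of $N$ firms that choose their $n$ inputs knowing their own efficiency. Firms maximize profit at given prices, their technologies are nested, and efficiency is independent of prices. No firm's prices are observed, only a separate sample from the price distribution. The method repeatedly draws a price vector and removes the firm that is most profitable at it. With bounded data and a bounded conditional density of profit, it recovers efficiency ranks with mean squared error $O(N^{-2/(n+2)})$. Under curvature and Lipschitz conditions it recovers marginal products at the same rate in rank-weighted squared loss, and this is minimax optimal for every $n$. If a positive share of firms is fully efficient and quantities are continuously distributed, a version of the method is consistent without any price data.

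## 1. INTRODUCTION

Two difficulties have accompanied the estimation of production functions from the start. One is that the functional form is unknown. Afriat (1972), Hanoch and Rothschild (1972) and Varian (1984) met it by replacing functional forms with revealed preference inequalities. The other was raised by Marschak and Andrews (1944): a firm knows its efficiency when it chooses its inputs, so a regression of output on inputs does not estimate the technology.

Allon *et al.* (2007) turned the revealed preference inequalities into a consistent estimator of a concave production function, computed by convex programming from quantity data alone. They assumed that the disturbance is multiplicative and independent of the inputs, and expressly left the second difficulty aside. Their inequalities nevertheless say that each firm maximizes profit at some prices. If firms do so knowing their efficiency, the inputs are endogenous.

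In this paper we use profit maximization to treat both difficulties together. A more efficient firm can do whatever a less efficient one can, but efficiency need not be multiplicative, and there may be several outputs. Firms face different prices, which are independent of efficiency. We observe the firms' quantities and, separately, a sample of prices. Plant records and a price survey that cannot be matched to them are an example.

The estimator, which we call *profit peeling*, is as follows. Take a price vector from the price sample. Among the remaining firms, find the one whose observed plan is most profitable at these prices. Give it the highest unassigned rank, attribute the prices to it, and remove it. Repeat until no firm is left. The firms remaining at each stage span the estimated technology for that rank. There is no tuning parameter, and the cost is $O(nN^2)$ operations.

We prove four results about this procedure.

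1. If the data and the conditional density of profit are bounded, the ranks have mean squared error $O(N^{-2/(n+2)})$, as do the profit functions measured on the scale of ranks. The price distribution is otherwise arbitrary, and no smoothness or convexity is needed (Theorem 4.1).
2. With one output, and profit functions that are strongly convex in prices and Lipschitz in rank, the firms' own prices are recovered at the same rate in rank-weighted squared loss. These prices are the firms' marginal products. No estimator has a better worst-case rate, even if the price distribution is known (Theorem 4.2).
3. If in addition the profit function and the price density are smooth, the latter positive on a smooth convex set, the mean *absolute* error in ranks is $O(N^{-\gamma})$ for every $\gamma<\min\{1/2,2/(n+2)\}$. The same holds for profit functions above any fixed positive rank (Theorem 4.3). For $n\ge2$ the limiting exponent is the one that data envelopment analysis attains for the outer frontier alone (Kneip *et al.*, 1998).
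4. With one output, continuously distributed quantities and a positive share of fully efficient firms, the price sample can be replaced by shadow prices computed from the quantities, and the estimator remains consistent (Corollary 4.1).

Most treatments of simultaneity use panel data and a law of motion for a multiplicative productivity term (Olley and Pakes, 1996; Ackerberg *et al.*, 2015; Gandhi *et al.*, 2020; Chow *et al.*, 2026). Utamaru (2026) dispenses with the law of motion by restricting the shocks to several input demands. Hoch (1958) used first-order conditions in a single cross-section for the Cobb–Douglas form. Our model of nested technologies is that of Aguiar *et al.* (2023), who identify it from profits linked to prices or to price proxies. We know of no earlier estimator or rate for it when that link is missing.

The closest mathematical antecedent is the Gauss mass transport of Bogachev and Kolesnikov (2009). Read in our terms, it gives existence and uniqueness of the nested technologies when plans have a positive density on a convex body and price directions have a positive density on the whole sphere. The latter condition rules out positive prices. Theorem 2.1 and Proposition 3.1 extend existence and uniqueness to arbitrary price distributions by a different argument, but our main contribution is the finite-sample theory.

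The procedure also has relatives. It is a serial dictatorship (Abdulkadiroğlu and Sönmez, 1998), whose large-market limit with finitely many kinds of objects was studied by Che and Kojima (2010). Removing entire frontiers in succession is familiar in efficiency analysis (Seiford and Zhu, 2003) and as convex hull peeling (Calder and Smart, 2020). Those methods ignore prices, on which the technologies depend. Optimal transport has been used for identification by Chernozhukov *et al.* (2021) and for unlinked regression by Slawski and Sen (2024). In our problem one variable, efficiency, appears in neither sample.

The restrictions should be kept in view. Efficiency is one-dimensional, and firms are price takers. Measurement error, optimization error and dependence between efficiency and prices are treated only as perturbations (Proposition 4.1). The paper contains no empirical application.

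Section 2 presents the model and proves identification. Section 3 defines the estimator and establishes its basic properties. Section 4 gives the main results, and Section 5 concludes. The lower bound is proved in Appendix A and the result for smooth technologies in Appendix B.

## 2. THE MODEL AND ITS IDENTIFICATION

There are $n+1$ goods, $n\ge1$. A plan $z\in\mathbb R^{n+1}$ earns profit $p\cdot z$ at prices $p$. In the *single-output case* we write $z=(y,x)$ and $p=(1,-w)$, where $x$ is the input vector and the real input prices $w$ range over a compact set $S\subset\mathbb R^n_+$. We then identify $p$ with $w$.

A firm with efficiency rank $q\in[0,1]$ has technology $T_q$ and profit function

$$\pi(q,p):=\max_{z\in T_q}p\cdot z .$$

We make the following assumptions.

- (A.1) The sets $T_q$ are nonempty compact subsets of $\{|z|\le D\}$, and $T_q\subset T_{q'}$ for $q<q'$.
- (A.2) The rank $q$ is uniform on $[0,1]$. The price vector $p$ is independent of $q$ and has law $\nu$ on a compact set $\mathcal P\subset\{1\le|p|\le D\}$. The chosen plan satisfies $z\in T_q$ and $p\cdot z=\pi(q,p)$.
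- (A.3) For $\nu$-almost every $p$, the function $\pi(\cdot,p)$ is strictly increasing.

An unbounded technology may be intersected with a ball containing its optimal plans. Uniformity of $q$ is a normalization of a continuously distributed efficiency. The multiplicative specification $y=\eta f(x)$ is the special case in which $q$ is the rank of $\eta$.

We call the family $(T_q)$, together with the law of $(q,p,z)$, a *structure*, and denote the law of $z$ by $\mu$. Let

$$m(p,t):=\operatorname{Leb}\{q\in[0,1]:\pi(q,p)\le t\}$$

be the distribution function of profit at prices $p$. It is nondecreasing in $t$, and $m(p,\pi(q,p))=q$ whenever $\pi(\cdot,p)$ is strictly increasing. For such $p$,

$$z\in T_q\quad\Longrightarrow\quad m(p,p\cdot z)\le q. \tag{1}$$

Thus the profit that a firm's plan would earn at any prices gives a lower bound on its rank.

**Theorem 2.1** *Suppose that two structures satisfy (A.1)–(A.3) and have the same $\mu$ and $\nu$. Then they assign the same rank to $\mu$-almost every plan, and their profit functions agree almost everywhere with respect to $\operatorname{Leb}\otimes\nu$. If the optimal plan is unique for almost every $(q,p)$, they have the same law of $(q,p,z)$.*

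**Proof** Mark the second structure by a tilde. Construct both on one probability space with a common $z$, taking $(q,p)$ and $(\tilde q,\tilde p)$ conditionally independent given $z$. For $r\in(0,1)$,

$$r\le\Pr(z\in\tilde T_r)\le\Pr\big(\pi(q,p)\le\tilde\pi(r,p)\big)=\int m(p,\tilde\pi(r,p))\,d\nu(p).$$

Put $Y:=m(\tilde p,\tilde\pi(\tilde q,\tilde p))=m(\tilde p,\tilde p\cdot z)$. The display gives $\mathbb E[Y\mid\tilde q]\ge\tilde q$, and (1) gives $Y\le q$. Hence $\mathbb E[q\tilde q]\ge\mathbb E\tilde q^2=\mathbb Eq^2$, so $\mathbb E(q-\tilde q)^2\le0$. Thus $q=\tilde q$, and by conditional independence this common rank is a function of $z$.

Moreover $\mathbb EY\ge1/2=\mathbb Eq$, so $Y=q$. That is, $m(p,\tilde\pi(r,p))=r$ for almost every $(r,p)$. This forces $\tilde\pi(r,p)=\pi(r,p)$ wherever $\pi(\cdot,p)$ is continuous at $r\in(0,1)$, and hence almost everywhere.

Finally, $z\in T_q$ and $\tilde p\cdot z=\pi(q,\tilde p)$. If the optimal plan $Z(q,p)$ is almost everywhere unique, then $z=Z(q,p)=Z(\tilde q,\tilde p)$, and the last assertion follows. □

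In the single-output case the optimal plan is almost everywhere unique whenever $w$ has a density, since a convex function is differentiable almost everywhere.

For rates of convergence we use a quantitative form of (A.3).

- (A.4) $\pi(q',p)-\pi(q,p)\ge(q'-q)/L$ for all $q<q'$ and $p\in\mathcal P$.

This implies that $m(p,\cdot)$ is $L$-Lipschitz, so that profit has conditional density at most $L$. Throughout,

$$\varepsilon_N:=N^{-2/(n+2)},$$

and $C,c$ denote positive constants that depend only on $n,D,L$ unless stated otherwise.

## 3. NONPARAMETRIC ESTIMATION BY PROFIT PEELING

Let $(q_i,p_i,z_i)$, $i=1,\dots,N$, be independent firms, of which only the plans $z_i$ are observed. Let $p'_1,\dots,p'_N$ be independent draws from $\nu$, independent of the firms.

**Definition 3.1** Set $R_N:=\{1,\dots,N\}$. For $k=N,N-1,\dots,1$, let $\sigma(k)$ be the index $i\in R_k$ that maximizes $p'_k\cdot z_i$, ties going to the smallest index. Set

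$$\hat q_{\sigma(k)}:=k/N,\qquad \hat p_{\sigma(k)}:=p'_k,\qquad R_{k-1}:=R_k\setminus\{\sigma(k)\}.$$

The estimate of $\pi(k/N,p)$ is $h_k(p):=\max_{i\in R_k}p\cdot z_i$.

In the single-output case, $h_k$ is the profit function of the least concave nondecreasing function lying above the observations in $R_k$. This is the function $\Phi^*$ of Allon *et al.* (2007, equation 8), computed from the remaining firms.

For the analysis we express $h_k$ on the scale of ranks:

$$M_k(p):=m(p,h_k(p)).$$

A perfect estimate would have $M_k\equiv k/N$. Since $h_k$ and $\pi(q,\cdot)$ are $D$-Lipschitz, (A.4) makes $M_k$ a $2DL$-Lipschitz function on $\mathcal P$. For $k\ge2$, let $h_k^-(p)$ be the second largest of the numbers $p\cdot z_i$, $i\in R_k$.

### 3.1. Stability of the Procedure

The proof of Theorem 2.1 cannot be applied directly to the sample, because $R_k$ depends on the firms whose ranks are being estimated. Three lemmas control this dependence. The first is a standard observation about greedy matching (see Birnbaum and Mathieu, 2008).

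**Lemma 3.1** *Let $k\ge2$. Run steps $N,\dots,k+1$ without firm $i$, and let $R_k^{(i)}$ and $h_k^{(i)}$ be the resulting set and profit function. Then $R_k^{(i)}$ is $R_k$ with one element deleted. In particular, $h_k^-\le h_k^{(i)}\le h_k$.*

**Proof** The claim holds for $k=N$. Suppose that $R_k=R_k^{(i)}\cup\{j\}$. If the full run removes $j$, then $R_{k-1}=R_k^{(i)}$, from which the other run deletes one element. Otherwise the two runs remove the same firm. □

The second lemma says that the winner's lead over the runner-up is small on average, whatever the data. The use of a parallel body follows Dudley (1974).

**Lemma 3.2** *For any plans with $|z_i|\le D$ and any prices $p'_k\in\mathcal P$,*

$$\frac1N\sum_{k=2}^N\big(h_k(p'_k)-h_k^-(p'_k)\big)\le C\varepsilon_N .$$

**Proof** Let $K_k$ be the set of points within distance $2D$ of $\operatorname{conv}\{z_i:i\in R_k\}$. Write $u=p'_k/|p'_k|$, and let $a_k\le2D$ be the $k$th summand divided by $|p'_k|$.

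The ball of radius $2D$ about $z_{\sigma(k)}$ lies in $K_k$. Every $z\in K_{k-1}$ satisfies $u\cdot z\le u\cdot z_{\sigma(k)}+2D-a_k$. Hence $K_k\setminus K_{k-1}$ contains a cap of that ball of height $a_k$. The base of the cap has radius at least $\sqrt{2Da_k}$, so its volume is at least $c\,a_k^{(n+2)/2}$.

The sets $K_k\setminus K_{k-1}$ are disjoint and lie in a ball of radius $3D$. Therefore $\sum_ka_k^{(n+2)/2}\le C$, and Hölder's inequality gives the result. □

The third lemma counts the firms whose own profit falls between the two leading values.

**Lemma 3.3** *Under (A.1), (A.2) and (A.4), for $k\ge2$,*

$$\beta_k:=\frac1N\sum_{i=1}^N\Pr\big(h_k^-(p_i)<\pi(q_i,p_i)\le h_k(p_i)\big)\le2L\,\mathbb E\!\int(h_k-h_k^-)\,d\nu+C\varepsilon_N .$$

**Proof** Both $h_k$ and

$$h_k(p)+h_k^-(p)=\max_{i\ne j\in R_k}p\cdot(z_i+z_j)$$

are support functions of convex compact subsets of the ball of radius $2D$. By Bronshtein (1976), the convex compact subsets of a fixed ball in $\mathbb R^{n+1}$ have an $\varepsilon$-net in Hausdorff distance with at most $\exp(C\varepsilon^{-n/2})$ members. Their support functions therefore have an $\varepsilon$-net $\mathcal H$ in the supremum norm on $\mathcal P$ that obeys a bound of the same form.

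For $g,s\in\mathcal H$ put

$$A_{g,s}:=\{(q,p):s(p)-g(p)-2\varepsilon<\pi(q,p)\le g(p)+\varepsilon\}.$$

Let $Q:=\operatorname{Leb}\otimes\nu$, and let $Q_N$ be the empirical law of the pairs $(q_i,p_i)$. If $g$ is within $\varepsilon$ of $h_k$ and $s$ is within $\varepsilon$ of $h_k+h_k^-$, then $A_{g,s}$ contains $\{h_k^-<\pi\le h_k\}$. By (A.4),

$$Q(A_{g,s})\le L\int(h_k-h_k^-)\,d\nu+6L\varepsilon .$$

For each fixed set $A$,

$$\mathbb Ee^{NQ_N(A)}=(1+(e-1)Q(A))^N\le e^{2NQ(A)}.$$

Jensen's inequality then gives

$$\mathbb E\max_{g,s}\big[Q_N(A_{g,s})-2Q(A_{g,s})\big]\le N^{-1}\ln|\mathcal H|^2\le C\varepsilon^{-n/2}/N .$$

Take $\varepsilon=\varepsilon_N$. □

### 3.2. Which Distributions Can Be Rationalized?

Before turning to rates, we show that the model cannot be identified from quantities without some further information.

**Proposition 3.1** *Let $\mu$ be absolutely continuous and supported in $\{|z|\le D\}$, and let $\nu$ be any law on $\mathcal P$. Then some structure satisfying (A.1)–(A.3) generates $\mu$ and $\nu$.*

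**Proof** Apply Definition 3.1 to the first $N$ terms of independent iid sequences from $\mu$ and $\nu$. By compactness and the law of large numbers, for almost every realization the empirical law of the triples $(k/N,p'_k,z_{\sigma(k)})$ has a subsequential limit under which $(q,p)\sim\operatorname{Leb}\otimes\nu$ and $z\sim\mu$. Let $\Gamma$ be the support of this limit.

If $(s,p_0,z_0)$ and $(q,p,z)$ belong to $\Gamma$ and $s<q$, then $p\cdot z_0\le p\cdot z$, because the same is true before the limit. Define

$$T_q:=\{z:(s,p,z)\in\Gamma\text{ for some }p\text{ and some }s\le q\}.$$

Then (A.1) holds, and $\pi(q-,p)\le p\cdot z\le\pi(q,p)$ on $\Gamma$ for $q>0$. A monotone function has only countably many jumps, so $p\cdot z=\pi(q,p)$ almost surely.

Suppose that $\pi(r,p)=\pi(r',p)$ on a set of prices of positive $\nu$-measure, for some rationals $r<r'$. Firms with such prices and with ranks in $(r,r')$ then lie on the boundary of $\operatorname{conv}T_{r'}$. That boundary is $\mu$-null, a contradiction. This proves (A.3). □

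Together, Theorem 2.1 and Proposition 3.1 say that, for absolutely continuous $\mu$, the model is exactly identified by the pair $(\mu,\nu)$.

## 4. RESULTS

### 4.1. Efficiency and Profit Functions

**Theorem 4.1** *Under (A.1), (A.2) and (A.4), for every $N\ge2$,*

$$\mathbb E\,\frac1N\sum_{i=1}^N(\hat q_i-q_i)^2+\mathbb E\,\frac1N\sum_{k=1}^N\int\Big(M_k-\frac kN\Big)^2d\nu\le C N^{-2/(n+2)}. \tag{2}$$

**Proof** Put $X_k:=q_{\sigma(k)}$ and $Y_k:=M_k(p'_k)$. By (1),

$$Y_k\le X_k. \tag{3}$$

The price $p'_k$ is independent of the firms and of $R_k$. Hence $\mathbb EY_k=\mathbb E\int M_k\,d\nu$, and likewise for any other function of $R_k$, the firms and $p'_k$. Lemmas 3.2 and 3.3 therefore give, with $\beta_1:=1$,

$$\bar\beta:=\frac1N\sum_{k=1}^N\beta_k\le C\varepsilon_N. \tag{4}$$

We next bound $\mathbb EY_k$ from below by a leave-one-out argument of the kind used by Bousquet and Elisseeff (2002). Let $k\ge2$. If $i\in R_k$, then $\pi(q_i,p_i)=p_i\cdot z_i\le h_k(p_i)$. By Lemma 3.1,

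$$1\{i\in R_k\}\le1\{\pi(q_i,p_i)\le h_k^{(i)}(p_i)\}+1\{h_k^-(p_i)<\pi(q_i,p_i)\le h_k(p_i)\}. \tag{5}$$

Since $h_k^{(i)}$ is independent of $(q_i,p_i)$, the first term on the right has expectation

$$\mathbb E\int m(p,h_k^{(i)}(p))\,d\nu(p)\le\mathbb E\int M_k\,d\nu=\mathbb EY_k .$$

The set $R_k$ has exactly $k$ elements. Averaging (5) over $i$ gives

$$k/N\le\mathbb EY_k+\beta_k, \tag{6}$$

which also holds trivially for $k=1$.

The $X_k$ are a permutation of the $q_i$. Thus $N^{-1}\sum_k\mathbb EX_k=1/2$ and $N^{-1}\sum_k\mathbb EX_k^2=1/3$. The first identity and (6) yield

$$\frac1N\sum_k\mathbb E(X_k-Y_k)\le\bar\beta. \tag{7}$$

The second identity, (3) and (6) yield

$$\frac1N\sum_k\mathbb E\Big(X_k-\frac kN\Big)^2\le\frac13+\frac1N\sum_k\Big[\frac{k^2}{N^2}-\frac{2k}N\Big(\frac kN-\beta_k\Big)\Big]\le2\bar\beta, \tag{8}$$

because $N^{-1}\sum_k(k/N)^2\ge1/3$. This bounds the first term of (2).

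The second term equals $N^{-1}\sum_k\mathbb E(Y_k-k/N)^2$. Since $0\le X_k-Y_k\le1$, it is at most $6\bar\beta$ by (7) and (8). Now apply (4). □

The bound can be restated in units of profit. Suppose that $\pi(\cdot,p)$ is also $L$-Lipschitz, and fix $q_0>0$. Either $h_k(p)=\pi(M_k(p),p)$ or $M_k(p)=0$. In both cases,

$$|h_k(p)-\pi(k/N,p)|\le\max\{L,\,2D^2/q_0\}\,|M_k(p)-k/N|\qquad\text{for }k\ge q_0N. \tag{9}$$

### 4.2. Marginal Products and Returns to Scale

Consider the single-output case. Where the production function is differentiable and the optimum is interior, firm $i$ has marginal products $w_i$ and returns to scale $w_i\cdot x_i/y_i$. Both are estimated by substituting $\hat w_i$, the price at which the firm was removed. We add the following condition.

- (A.5) The set $S$ is convex, $\pi(\cdot,w)$ is $L$-Lipschitz, and $\pi(q,w)-|w|^2/(2L)$ is convex in $w$ on $S$.

The last requirement limits how fast marginal products can fall. At a kink of the production function, a plan would not determine the prices at which it was chosen.

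**Theorem 4.2** *(i) In the single-output case, under (A.1), (A.2), (A.4) and (A.5),*

$$\mathbb E\,\frac1N\sum_{i=1}^Nq_i\,|\hat w_i-w_i|^2\le CN^{-2/(n+2)}. \tag{10}$$

*(ii) Let $\nu$ be the uniform law on $S=[1,2]^n$, and let $L\ge2$ and $D\ge10(n+1)$. For every estimator of the $w_i$ based on the plans and on knowledge of $\nu$, there is a structure satisfying these assumptions for which the left side of (10) is at least $cN^{-2/(n+2)}$.*

**Proof** Let $i=\sigma(k)$. Since $-x_i$ is a subgradient of $\pi(q_i,\cdot)$ at $w_i$, strong convexity gives

$$\frac{|w'_k-w_i|^2}{2L}\le\pi(q_i,w'_k)-(y_i-w'_k\cdot x_i)=\pi(X_k,w'_k)-h_k(w'_k).$$

If $Y_k>0$, then $h_k(w'_k)=\pi(Y_k,w'_k)$, and the right side is at most $L(X_k-Y_k)$. If $Y_k=0$, then $X_k|w'_k-w_i|^2\le4D^2(X_k-Y_k)$. In both cases

$$q_i|\hat w_i-w_i|^2\le C(X_k-Y_k),$$

and (i) follows from (4) and (7). Part (ii) is proved in Appendix A. □

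The weight $q_i$ allows for the end of the procedure, when few firms are left to choose from. Among firms above any fixed positive rank, (10) gives the same rate for the unweighted error. If output is bounded away from zero, it also gives that rate for returns to scale.

### 4.3. Smooth Technologies

Theorem 4.1 bounds the absolute error in ranks by a multiple of $N^{-1/(n+2)}$. For smooth technologies the same procedure does considerably better.

- (A.6) There is one output, and $S$ is a convex body with $C^\infty$ boundary. The law $\nu$ has a positive density $\varrho\in C^\infty(S)$. The function $\pi$ is $C^\infty$ on $[0,1]\times S$, with $\pi_q>0$ and $\nabla_w^2\pi$ positive definite.

**Theorem 4.3** *Suppose that (A.1), (A.2) and (A.6) hold. For every $\gamma<\min\{1/2,\,2/(n+2)\}$ and every $q_0>0$,*

$$\mathbb E\,\frac1N\sum_{i=1}^N|\hat q_i-q_i|+\mathbb E\,\frac1N\sum_{k\ge q_0N}\int\big|h_k(w)-\pi(k/N,w)\big|\,d\nu(w)\le CN^{-\gamma},$$

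*where $C$ depends on the structure, $\gamma$ and $q_0$.*

The proof is in Appendix B. Each of the two exponents has a benchmark. Sample ranks differ from the $q_i$ by order $N^{-1/2}$ even when the true ordering of the firms is known. Enveloping the data estimates the outer frontier at the rate $N^{-2/(n+2)}$ (Kneip *et al.*, 1998). Up to an arbitrarily small loss in the exponent, profit peeling estimates the inner technologies, on average over ranks, at the slower of these two rates.

### 4.4. Imperfect Data and Estimation without Prices

The price sample may come from the wrong distribution, and firms may satisfy (A.2) only approximately. Let $d_1$ denote the Wasserstein distance, that is, the largest difference between the integrals of a 1-Lipschitz function under two laws.

**Proposition 4.1** *Assume (A.1) and (A.4). Let the firms be iid, with $q_i\in[0,1]$, $p_i\in\mathcal P$ and $|z_i|\le D$. Suppose that:*

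*(a) the law of $(q_i,p_i)$ is within $\tau$ of $\operatorname{Leb}\otimes\nu$ in total variation;*

*(b) $p\cdot z_i\le\pi(q_i,p)+\delta$ for all $p\in\mathcal P$, and $p_i\cdot z_i\ge\pi(q_i,p_i)-\delta$;*

*(c) the $p'_k$ are iid from a law $\nu'$ on $\mathcal P$, independently of the firms.*

*Then the left side of (2) is at most $C\big(\varepsilon_N+\tau+\delta+d_1(\nu,\nu')\big)$.*

**Proof** Write $\Delta:=\tau+\delta+d_1(\nu,\nu')$. Lemmas 3.1 and 3.2 are deterministic and still hold. By (b), inequality (5) holds with $\pi-\delta$ in place of $\pi$. Define $\beta_k$ with the same shift.

By (a) and (A.4), the first term on the right of (5) has expectation at most $\mathbb E\int M_k\,d\nu+L\delta+\tau$. In the proof of Lemma 3.3, take $Q$ to be the actual law of $(q_i,p_i)$. The bound on $Q(A_{g,s})$ then increases by at most $\tau$. The functions $M_k$, $(M_k-k/N)^2$ and $h_k-h_k^-$ are $C$-Lipschitz, so exchanging $\nu$ and $\nu'$ in their integrals costs at most $Cd_1(\nu,\nu')$.

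Thus (4) and (6) hold with $C\Delta$ added on the right. In place of (3) we have $Y_k\le X_k+L\delta$. Also $\mathbb Eq_i\le1/2+\tau$ and $\mathbb Eq_i^2\le1/3+\tau$. Hence (7) and (8) hold with $C\Delta$ added. Since $|X_k-Y_k|\le X_k-Y_k+2L\delta$, the conclusion follows as before. □

In particular, a price sample smaller than $N$ may be resampled, by taking $\nu'$ to be its empirical law.

We now return to the data available to Allon *et al.* (2007), which contain no prices. Suppose that there is one output and that $S$ is known. Each firm is fully efficient with unknown probability $\lambda\in(0,1)$, in which case it maximizes profit over $T_1$ at prices drawn from $\nu$. The other firms satisfy (A.1), (A.2) and (A.4).

Split the sample in half. For each firm $i$ in the first half, look for a shadow price $w\in S$ such that

$$y_i-w\cdot x_i\ge y_j-w\cdot x_j\quad\text{for all }j\text{ in the first half}. \tag{11}$$

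These are the inequalities (14) of Allon *et al.* Let $\hat\nu$ be the empirical law of the shadow prices, taking one for each firm that has any. From the second half, retain the firms lying in the interior of the convex hull $\hat K$ of the first half. Peel them with prices drawn from $\hat\nu$.

**Corollary 4.1** *Suppose that the inputs of the fully efficient firms have a density on $\mathbb R^n$, and that the plans of the other firms have a density on $\mathbb R^{n+1}$. Then, in probability, $d_1(\hat\nu,\nu)\to0$ and the retained share of the second half's inefficient firms tends to one. Both averages in (2), computed for the retained firms, tend to zero in probability.*

**Proof** Let $K$ be the convex hull of the support of all plans. Almost surely, as the first half grows, the interior of $\hat K$ increases to the interior of $K$. An inefficient firm almost surely lies in the interior of $K$, so for that firm (11) eventually has no solution.

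A fully efficient firm maximizes $y-w_i\cdot x$ over $K$. It therefore lies on the upper boundary of $K$, and $w_i$ solves (11). This boundary is the graph of a concave function, which is almost surely differentiable at $x_i$. Every limit point of solutions of (11) is a supergradient at $x_i$, and so equals $w_i$.

By exchangeability and bounded convergence, the fraction of misclassified firms and the mean error of the efficient firms' shadow prices tend to zero in expectation. The empirical law of those firms' true prices converges to $\nu$. Hence $d_1(\hat\nu,\nu)\to0$ in probability.

No fully efficient firm is retained, because $\hat K\subset K$. Given the first half and the number retained, the retained firms are iid from the law of an inefficient firm conditioned on an event whose probability tends to one. Proposition 4.1 applies with $\delta=0$, $\tau\to0$ and $\nu'=\hat\nu$. □

The efficient firms thus reveal the price distribution, and peeling uses it to recover the technologies of all the others.

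## 5. CONCLUSIONS

Endogenous input choice is usually an obstacle to nonparametric production analysis. When technologies are nested and prices are independent of efficiency, it also supplies the inequalities needed for estimation. The price distribution can then take the place of each firm's own prices. A greedy procedure recovers efficiency ranks and profit functions, and under (A.5) it recovers marginal products at the minimax rate.

Three questions remain. We have proved optimality only for the loss in (10), and do not know the minimax rate for ranks under (A.4) alone. We have no distribution theory on which to base confidence intervals. Finally, Proposition 4.1 bounds the effect of bounded measurement error but does not remove it.

## APPENDIX A

In this appendix we prove Theorem 4.2(ii), by the standard method of averaging over local perturbations.

Let $J$ be the smallest even integer with $J^{n+2}\ge N$, and put $\ell:=1/J$, so that $\ell^2\ge c\varepsilon_N$. Partition $[1/2,1]\times S$ into boxes

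$$B_j=(q^j,w^j)+[0,\ell^2]\times[0,\ell]^n,$$

each of volume $v=\ell^{n+2}\le1/N$. Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^{n+1}$. For a vector $\theta$ of zeros and ones, define on $\mathbb R^{n+1}$

$$\pi^\theta(q,w):=q+\tfrac12|w-(3,\dots,3)|^2+\ell^2\sum_j\theta_j\,\psi\Big(\frac{q-q^j}{\ell^2},\frac{w-w^j}{\ell}\Big).$$

If the $C^2$ norm of $\psi$ is small enough, depending only on $n$, then $\pi^\theta_q$ and the eigenvalues of $\nabla_w^2\pi^\theta$ lie in $[1/2,2]$.

Let $Z^\theta(q,w)=(y,x)$, where $x=-\nabla_w\pi^\theta$ and $y=\pi^\theta+w\cdot x$. Put $T_q:=Z^\theta([0,q]\times S)$. By monotonicity and convexity, the profit function of $T_q$ on $S$ is $\pi^\theta(q,\cdot)$, and $Z^\theta(q,w)$ is optimal. For small $\psi$, all the assumptions of Theorem 4.2 hold.

The map $Z^\theta$ is injective on $\mathbb R^{n+1}$. Indeed, if $(q,w)$ and $(q',w')$ have the same image, then

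$$\pi^\theta(q,w)=y-w\cdot x\le\pi^\theta(q',w),$$

so $q\le q'$. By symmetry $q=q'$, and strict convexity gives $w=w'$. Since $dy-w\cdot dx=\pi^\theta_q\,dq$, the Jacobian determinant has absolute value $\pi^\theta_q\det\nabla_w^2\pi^\theta\ge2^{-n-1}$. The unperturbed map $Z^0$ is a bijection of $\mathbb R^{n+1}$ for which this value is one.

Fix $j$, and let $Z^1$ be the map obtained by perturbing $B_j$ alone. It is injective and agrees with $Z^0$ outside $B_j$, so $Z^1(B_j)\subset Z^0(B_j)$. For $a\in\{0,1\}$, let $g_a$ be the density of the image under $Z^a$ of Lebesgue measure on $B_j$. Let $w^{(a)}(z)$ be the price at which $z$ is chosen under $Z^a$. Then

$$\min(g_0,g_1)\ge2^{-n-1}g_1.$$

Moreover $w^{(0)}(z)=(3,\dots,3)-x$. At $z=Z^1(q,w)$, the difference $w^{(0)}(z)-w^{(1)}(z)$ therefore equals $\ell\,\nabla_w\psi$, evaluated at the rescaled point. Consequently

$$\int\min(g_0,g_1)\,|w^{(0)}-w^{(1)}|^2\,dz\ge2^{-n-1}\ell^2v\int|\nabla_w\psi|^2\ge c\,\ell^2v .$$

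Let $E_j$ be the event that firm $i$ is the only firm with $(q,w)\in B_j$. Fix all coordinates of $\theta$ except $\theta_j$. On $E_j$, the other firms' plans do not depend on $\theta_j$, and $q_i\ge1/2$. Any estimate $\hat w_i$ satisfies

$$|\hat w_i-w^{(0)}|^2+|\hat w_i-w^{(1)}|^2\ge\tfrac12|w^{(0)}-w^{(1)}|^2.$$

It follows that

$$\sum_{\theta_j\in\{0,1\}}\mathbb E_\theta\big[q_i|\hat w_i-w_i|^21_{E_j}\big]\ge c\,(1-v)^{N-1}\ell^2v\ge c\,\ell^2v .$$

The same holds for randomized estimators, and so for those that use an independent price sample. The events $E_j$ are disjoint, and there are $1/(2v)$ of them. Summing over $j$ and averaging over $\theta$ and $i$ shows that the average risk is at least $c\ell^2\ge c\varepsilon_N$. Some $\theta$ has risk at least this average. □

## APPENDIX B

In this appendix we prove Theorem 4.3. We show that the error nearly solves a linear parabolic equation, with a remainder controlled by (7), and then test it against solutions of the dual equation. Linearization of this kind was used for optimal matching by Ambrosio *et al.* (2019).

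Constants may now depend on the structure. Assumption (A.6) implies (A.4) and (A.5) for some $L$. Gradients and divergences are taken in $w$. Put

$$A:=\pi_q\,(\nabla^2\pi)^{-1},$$

which is a smooth, symmetric, positive definite matrix. For a function $\varphi$ on $[0,1]\times S$, let $\|\varphi\|$ be the largest of the supremum norms of $\varphi$, $\varphi_q$, $\nabla\varphi$ and $\nabla^2\varphi$.

We use the Schauder estimate for the oblique derivative problem (Ladyzhenskaya *et al.*, 1968, Chapter IV, Theorem 5.3), in the following form. Let $0<\alpha<1$, let $e$ be the outer normal of $S$, and let $g$ be smooth and vanish near $q=0$. Then the problem

$$\varphi_q-\varrho^{-1}\operatorname{div}(\varrho A\nabla\varphi)=g,\qquad \varphi(0,\cdot)=0,\qquad e\cdot A\nabla\varphi=0\ \text{ on }\partial S \tag{12}$$

has a solution whose derivatives $\varphi_q,\nabla\varphi,\nabla^2\varphi$ are continuous up to the boundary, and

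$$\|\varphi\|\le C_\alpha\|g\|_{C^\alpha}.$$

For $w\in S$, let $X_k(w)$ and $W_k(w)$ be the true rank and true price of the firm in $R_k$ that would be removed at $w$. Thus $X_k(w'_k)=X_k$ and $M_k(w)\le X_k(w)$.

**Lemma B.1** *Almost surely, for every $k$ and every solution of (12),*

$$\Big|\int\varphi(X_k(w),W_k(w))\,d\nu(w)-\int\!\!\int_0^{M_k(w)}g(s,w)\,ds\,d\nu(w)\Big|\le C\|\varphi\|\int\big(X_k(w)-M_k(w)\big)\,d\nu(w).$$

**Proof** Abbreviate the three functions to $X,W,M$. We first show that, for almost every $w$,

$$\varphi(X,W)=\varphi(M,w)+(A\nabla\varphi)(M,w)\cdot\nabla M+O\big(\|\varphi\|(X-M)\big). \tag{13}$$

If $M=0$, the first two terms on the right vanish and $|\varphi(X,W)|\le\|\varphi\|X$, so (13) holds.

Suppose that $M>0$. Almost surely every firm's price is interior to $S$, so that $x_i=-\nabla\pi(q_i,w_i)$. Hence

$$\pi(M,w)=h_k(w)=\pi(X,W)+\nabla\pi(X,W)\cdot(w-W),$$

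and strong convexity gives $|W-w|^2\le C(X-M)$. At a point where $h_k$ is differentiable, $\nabla h_k=\nabla\pi(X,W)$. Differentiating $\pi(M(w),w)=h_k(w)$ gives

$$\pi_q(M,w)\nabla M=\nabla\pi(X,W)-\nabla\pi(M,w)=\nabla^2\pi(M,w)(W-w)+O(X-M).$$

Thus $W-w=A(M,w)\nabla M+O(X-M)$. Replacing $X$ by $M$ in $\varphi(X,W)$ and then expanding in the second argument proves (13).

Next put $V(q,w):=\int_0^q(\varrho A\nabla\varphi)(s,w)\,ds$. The field $w\mapsto V(M(w),w)$ is Lipschitz and has zero normal component on $\partial S$. Its divergence therefore integrates to zero, which gives

$$\int(A\nabla\varphi)(M,w)\cdot\nabla M\,d\nu=-\int\!\!\int_0^{M}\varrho^{-1}\operatorname{div}(\varrho A\nabla\varphi)\,ds\,d\nu .$$

Since $\varphi(M,w)=\int_0^M\varphi_q\,ds$, equation (12) yields

$$\int\big[\varphi(M,w)+(A\nabla\varphi)(M,w)\cdot\nabla M\big]\,d\nu=\int\!\!\int_0^Mg\,ds\,d\nu. \tag{14}$$

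Integrating (13) completes the proof. □

The sampling error is collected in the linear functional

$$G(\varphi):=\frac1N\sum_k\int\varphi(X_k(w),W_k(w))\,d\nu(w)-\int\!\!\int_0^1\varphi\,dq\,d\nu .$$

**Lemma B.2** *Let $G^*:=\sup_{\|\varphi\|\le1}|G(\varphi)|$. Then*

$$\mathbb EG^*\le C\big(N^{-1/2}+\varepsilon_N\big)(\ln N)^{3/2}.$$

**Proof** Add and subtract

$$\frac1N\sum_k\varphi\big(X_k(w'_k),W_k(w'_k)\big)=\frac1N\sum_i\varphi(q_i,w_i).$$

This writes $G(\varphi)$ as an average of martingale differences, taken in the order $k=N,\dots,1$, plus an average of centered iid variables. Each term is bounded by $2\|\varphi\|_\infty$. By the Azuma–Hoeffding inequality, $G(\varphi)$ is sub-Gaussian with parameter $C\|\varphi\|_\infty/\sqrt N$. Also $|G(\varphi)|\le2\|\varphi\|_\infty$ always.

Take a net of $[0,1]\times S$ with mesh $\varepsilon$ in $q$ and $\sqrt\varepsilon$ in $w$. If $\|\varphi\|\le1$, the values of $\varphi$ and $\nabla\varphi$ on this net, rounded to precision $\varepsilon$, determine $\varphi$ to within $C\varepsilon$ by Taylor's theorem. The logarithm of the $\varepsilon$-covering number of $\{\|\varphi\|\le1\}$ in the supremum norm is therefore at most $C\varepsilon^{-(n+2)/2}\ln(3/\varepsilon)$.

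Dudley's entropy bound, truncated at $\varepsilon_N$ (Wainwright, 2019, Theorem 5.22), now gives

$$\mathbb EG^*\le C\varepsilon_N+\frac C{\sqrt N}\int_{\varepsilon_N/4}^2\varepsilon^{-(n+2)/4}\sqrt{\ln(3/\varepsilon)}\,d\varepsilon .$$

Evaluating the integral proves the lemma. □

**Proof of Theorem 4.3** Identity (14) also holds for a constant function $M\equiv r$. Integrating it over $r\in[0,1]$ gives

$$\iint\varphi\,dq\,d\nu=\iint(1-s)\,g\,ds\,d\nu.$$

Define

$$U(s,w):=\frac1N\#\{k:M_k(w)>s\}-(1-s),\qquad H:=\frac1N\sum_k\int\big(X_k(w)-M_k(w)\big)\,d\nu(w).$$

Averaging Lemma B.1 over $k$ and applying the Schauder estimate, we obtain

$$\Big|\iint g\,U\,ds\,d\nu\Big|\le C_\alpha\|g\|_{C^\alpha}\,(G^*+H). \tag{15}$$

This holds simultaneously for all smooth $g$ that vanish near $s=0$, so $g$ may depend on the data. By (4) and (7), $\mathbb EH\le C\varepsilon_N$.

Let $\bar U:=\varrho U$ on $[0,1]\times S$, extended by zero. The set $S$ is convex, $\varrho$ is smooth, and the $M_k$ are uniformly Lipschitz. Hence $\bar U$ is bounded, and $\int|\bar U(\cdot+\xi)-\bar U|\le C|\xi|$ for every shift $\xi$.

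Let $g$ be the convolution of $\operatorname{sign}(\bar U)\,1\{s>2/N\}$ with a symmetric smooth mollifier of radius $1/N$. Then $g$ vanishes near $s=0$, $\|g\|_{C^\alpha}\le CN^\alpha$, and

$$\int g\,\bar U\ge\int|\bar U|-C/N .$$

From (15) and Lemma B.2, with $\alpha$ small enough,

$$\mathbb E\iint|U|\,ds\,d\nu\le CN^{-\gamma}.$$

For each $w$, the integral $\int_0^1|U(s,w)|\,ds$ is the $L^1$ distance between two distribution functions, and so equals the $L^1$ distance between their quantile functions. Since $M_k(w)$ is nondecreasing in $k$,

$$\int_0^1|U(s,w)|\,ds=\int_0^1\big|M_{\lceil rN\rceil}(w)-r\big|\,dr\ge\frac1N\sum_k\Big|M_k(w)-\frac kN\Big|-\frac1N .$$

Therefore

$$\frac1N\sum_k\mathbb E\int\Big|M_k-\frac kN\Big|\,d\nu\le CN^{-\gamma}.$$

The bound for profit functions follows from (9). The bound for ranks follows from (4), (7) and

$$|X_k-k/N|\le(X_k-Y_k)+|Y_k-k/N|. \qquad\square$$
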